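# A Near-Optimal Leave-One-Out Sketch for Data Attribution with Non-Decomposable Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution asks how a model would change if each of its $n$ training objects were removed. For *non-decomposable losses*, such as the Cox, ranking and contrastive losses, the Versatile Influence Function (VIF) of Deng, Tang and Ma estimates these changes with one Hessian solve per target, but its error need not be small. We determine how many solves an accurate answer requires. For smooth, stable losses, we approximate the entire matrix of exact leave-one-out changes to relative error $\varepsilon$, both in spectral norm and in every column. The data and the dimension are arbitrary, and a deletion may move the model by a constant. Up to logarithms, and for fixed regularity constants, the number of solves that is necessary and sufficient is $\min\{n,\mu/\varepsilon^2\}$. Here the *overlap* $\mu$ measures how many objects affect the same model output. Under natural conditions the overlap is bounded for all three families above, and for regularized Cox regression and listwise ranking the algorithm runs in nearly linear time. The upper bound extends to stable non-convex training.

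## 1 Introduction

Influence functions estimate the effect of leave-one-out (LOO) retraining without retraining (Koh and Liang, 2017). One linear system in the Hessian gives scores for all $n$ training points. Deng et al. (2024) extended this computation to losses that are defined only for subsets of the training objects, and so have no data weights to differentiate. They proved that their estimator, VIF, is close to the classical influence function for Cox regression in fixed dimension. They have no guarantee for general non-decomposable losses, and their comparison with retraining is empirical.

The question behind that comparison is whether the true LOO effects can be had at roughly the cost of an influence function. It is hardest when the number of parameters is comparable to $n$ or larger. One deletion can then move the model by a constant, and no Taylor expansion at the fitted model is accurate in general. Moreover, the $n$ effects on a given prediction typically have size $n^{-1/2}$ each. A small additive error per effect is thus of little use, since reporting zero achieves it for almost every object. The error must be small for the whole vector of effects.

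We answer the question with matching upper and lower bounds. Our *LOO sketch* approximates the matrix of all exact LOO effects in spectral norm using $\tilde O(\mu/\varepsilon^2)$ Hessian solves (Theorem 3.1). One sketch is accurate for all targets at once. Conversely, every algorithm needs $\Omega(\min\{n,\mu/\varepsilon^2\})$ solves or passes over the data, even for one target and a well-conditioned quadratic loss (Theorem 3.2). The cost of non-decomposability is therefore linear in the overlap $\mu$. In particular, no method can be both accurate and much cheaper than retraining on all non-decomposable losses.

The proof rests on two properties of the nonlinear part of retraining. For a single object, it is determined by the few model outputs that move substantially, and one sketch finds these outputs for all objects. The many small movements cannot be ignored in spectral norm, but they matter only through a quadratic term, which random probes can estimate. Neither property needs convexity, so the method also applies to iterative training (Theorem 3.3). Section 4 treats the three families of losses that motivated VIF.

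## 2 Related Work

**Data Attribution.** Influence functions and single Newton steps have been analyzed for decomposable losses by Giordano et al. (2019), Rad and Maleki (2020), Rubinstein and Hopkins (2025) and Tong et al. (2026). These results bound the error of a fixed approximation, and their high-dimensional rates use random designs. Nobel et al. (2024) accelerate the Newton step by randomized diagonal estimation, also with a random-design analysis. Ilyas and Engstrom (2025) and Chen et al. (2026) compute or sketch derivatives with respect to data weights through a training run. We approximate the finite differences themselves, to any accuracy.

The closest result is that of Gunn (2026), who predicts a measurement after a deletion to additive error $\varepsilon$ with overhead $\tilde O(\varepsilon^{-2})$. His scheme covers general arithmetic circuits and deletions of several points. It requires continuous data weights and exponential decay of the Frobenius norms of all Taylor coefficients, and he leaves the binary setting open. To obtain Euclidean error $\varepsilon$ over $n$ scores from that guarantee takes overhead $\tilde O(n/\varepsilon^2)$, which exceeds the cost of retraining. We remove this factor of $n$ under a different hypothesis, which involves only binary deletions and four derivatives of the loss.

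**Sketching in Numerical Linear Algebra.** We use several existing ideas. Spielman and Srivastava (2011) sketch an inverse matrix with few solves. Pagh (2013) recovers the large entries of an implicit matrix product, and van den Brand et al. (2020) use heavy hitters to maintain the iterates of an optimization method. Our quadratic correction adapts the diagonal estimator of Bekas et al. (2007). Our lower bound uses the rotational invariance argument for adaptive matrix-vector queries (Simchowitz et al., 2018), and is related to the lower bound for diagonal approximation of Amsel et al. (2024).

## 3 The Leave-One-Out Sketch

### 3.1 Preliminaries: LOO Effects for Non-Decomposable Loss

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[x_i]$ for the matrix with columns $x_1,\dots,x_n$. Absolute values and inequalities between vectors are entrywise. Computation is in real arithmetic.

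Following Deng et al. (2024), a non-decomposable loss is a function $\mathcal L(\theta,b)$ of parameters $\theta\in\mathbb R^d$ and a vector $b\in\{0,1\}^n$ that records which objects are present. We write it as
$$\mathcal L(\theta,b)=F(A\theta,b),$$
where $A\in\mathbb R^{N\times d}$ has full column rank. The coordinates of $A\theta$ are the *outputs*, for example risk scores or embeddings. A ridge penalty is included by appending an identity block to $A$.

Let $\hat\theta$ be the fit at $b=\mathbf 1$, and let $\hat\theta+\delta_i$ be the fit at $b=\mathbf 1_{-i}$, where object $i$ is removed. Define
$$H=\nabla^2\mathcal L(\hat\theta,\mathbf 1),\qquad K=-AH^{-1}A^\top,\qquad \Delta=[\delta_i],\qquad u_i=A\delta_i .$$
With $G=\nabla F$ and $\hat u=A\hat\theta$, put
$$g(x)=G(\hat u+x,\mathbf 1),\qquad D_i(x)=G(\hat u+x,\mathbf 1_{-i})-g(x),$$
$$r_i(x)=D_i(x)+g(x)-g(0)-g'(0)x,\qquad Q(x,y)=\tfrac12g''(0)[x,y].$$
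Then $\nabla\mathcal L(\hat\theta+\zeta,\mathbf 1_{-i})=H\zeta+A^\top r_i(A\zeta)$, so the exact effects satisfy
$$\delta_i=-H^{-1}A^\top r_i(u_i),\qquad u_i=Kr_i(u_i).\tag{1}$$
Up to sign and normalization, VIF replaces $r_i(u_i)$ by $r_i(0)$.

**Remark 1 (Derivatives at the Fit Are Insufficient).** Let $\mathcal L=\sum_i[\theta_i^2/2+\ell(\theta_i)-(1-b_i)\theta_i]$, where $\ell$ is smooth, convex and zero near the origin. Then $\delta_i=te_i$ with $t+\ell'(t)=1$. No derivative at $\hat\theta=0$ reveals $t$. Thus VIF, the Newton step and their higher-order versions can all have constant relative error.

### 3.2 Regularity and Overlap

Throughout, $\kappa,R\ge2$ and $\mu\ge1$ are known upper bounds.

**Definition 3.1 (Regularity and Overlap).** A map $G$, three times continuously differentiable in the outputs, is *regular at $\hat u$ with overlap $\mu$* if there are nonnegative arrays $J$ and $E$ such that, for all $\|x\|\le R$,
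$$|\partial_k\partial_lg_j(x)|+\sum_m|\partial_k\partial_l\partial_mg_j(x)|\le J_{jkl},\qquad \sum_k|\partial_k(D_i)_j(x)|\le E_{ji},$$
and the following bounds hold:

- every sum of $J$ over two of its indices is at most $\kappa$;
- every column $E_i$ of the $N\times n$ matrix $E$ has norm at most $\kappa$;
- $\|E\|^2\le\mu$.

The entry $E_{ji}$ bounds how much deleting object $i$ changes the curvature at output $j$. For a decomposable loss $\sum_i b_i\ell_i((A\theta)_i)$ with bounded derivatives, $J$ and $E$ are diagonal and $\mu=O(1)$. If $h$ objects each change the curvature at one output by a constant, then $\mu=\Omega(h)$. One can always take $\mu\le\kappa^2n$.

**Assumption 3.1.** The points $\hat\theta$ and $\hat\theta+\delta_i$ are stationary for their losses, and:

1. $\kappa^{-1}A^\top A\preceq\nabla^2\mathcal L(\theta,b)\preceq\kappa A^\top A$ whenever $\|A(\theta-\hat\theta)\|\le R$ and $b$ has at most one zero;
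2. $\|A\zeta\|\le R$ whenever $\|\zeta\|_H\le2\max_i\|\delta_i\|_H$, where $\|\zeta\|_H^2=\zeta^\top H\zeta$;
3. $\nabla F$ is regular at $\hat u$ with overlap $\mu$.

These conditions are local and deterministic. They do not require the effects to be small or $A$ to be well conditioned. From now on, $C$ denotes a polynomial in $\kappa$ and $R$ that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including the inverse failure probability.

### 3.3 Construction and Guarantee

**The Unit of Cost.** A *sweep* multiplies a vector by $[r_i(x_i)]$, by $[Q(x_i,x_i)]$, or by one of their transposes, for given sparse vectors $x_i$. It does not access $A$. A *round* consists of one solve with $H$, one sweep, $O(1)$ products with $A$, $Q(\omega,\cdot)$ or their transposes, and $\tilde O(n+N)$ further operations. Computing VIF for one target is a round with all $x_i=0$. Section 4 converts rounds into running time.

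**Tracking the Large Outputs.** The first observation is that $r_i$ is Lipschitz from the maximum norm to the Euclidean norm.

**Lemma 3.1.** If $G$ is regular and $\|x\|,\|y\|\le R$, then
$$\|r_i(x)-r_i(y)\|\le\Lambda\|x-y\|_\infty,\qquad \Lambda=\kappa(2R+1).$$

Call $x$ an *$\eta$-outline* of $u$ if $|x|\le|u|$ and $\|x-u\|_\infty\le\eta\|u\|$. Standard heavy-hitter techniques find sparse outlines.

**Lemma 3.2.** For $\gamma,\beta\in(0,1/2)$, there are a random matrix $\Pi$ with $\tilde O(\gamma^{-2})$ rows and a decoder running in time $\tilde O(\gamma^{-2})$ with the following properties. For each fixed $v$, with probability at least $1-\beta$:

1. $\mathrm{Dec}(\Pi v)$ is a $\gamma$-outline of $v$ with $\tilde O(\gamma^{-2})$ nonzero entries;
2. if $\|v-u\|\le\gamma'\|u\|$ for a known $\gamma'\le1/2$, then $\Pi v$ also yields a $7(2\gamma+\gamma')$-outline of $u$, with the same bounds on sparsity and time.

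For every object $i$, we start from $v^0=0$ and simulate
$$x^t=\mathrm{Dec}(\Pi_tv^t),\qquad v^{t+1}=(1-\tau)v^t+\tau Kr_i(x^t),\qquad \tau=\kappa^{-2}.\tag{2}$$
The matrices $\Pi_t$ are independent across steps and shared by all objects. The vectors $v^t$ are never formed. Once the rows of $\Pi_tK$ are known, sweeps give $\Pi_tv^t$ for all objects. After logarithmically many steps, we obtain an outline $x_i$ of each $u_i$.

**Restoring the Small Outputs.** By Lemma 3.1, $y_i=Kr_i(x_i)$ is close to $u_i$ for each $i$. This does not give a spectral approximation. If $[u_i]$ is orthogonal with entries $\pm n^{-1/2}$, the outlines may all be zero, although the squares of the discarded entries form a matrix of norm one. The second observation is that only this quadratic contribution needs to be restored. Draw independent uniform sign vectors $\omega_1,\dots,\omega_m\in\{\pm1\}^N$ and set
$$z_i=r_i(x_i)-Q(x_i,x_i)+\frac1m\sum_{k=1}^m\langle\omega_k,y_i\rangle\,Q(\omega_k,y_i).\tag{3}$$

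**Lemma 3.3.** Let $G$ be regular with overlap $\mu$, and let $K$ be any matrix with $\|K\|\le\kappa$. Suppose that $u_i=Kr_i(u_i)$ and $\|u_i\|\le R$ for all $i$. For $\varepsilon,\beta\in(0,1/2)$, there are $\eta=\varepsilon/(C\sqrt\mu)$ and $m=\tilde O(C/\varepsilon^2)$ such that the following holds. If each $x_i$ is an $\eta$-outline of $u_i$, then with probability at least $1-\beta$,
$$\|K[z_i]-[u_i]\|\le\varepsilon\|[u_i]\|,\qquad \|Kz_i-u_i\|\le\varepsilon\|u_i\|\quad\text{for all }i.$$

**Definition 3.2 (LOO Sketch).** The LOO sketch is the matrix $\tilde\Delta=[\tilde\delta_i]=-H^{-1}A^\top[z_i]$, represented by the outlines and the sign vectors.

**Theorem 3.1 (Spectral Approximation of Exact LOO).** Under Assumption 3.1, for all $\varepsilon,\beta\in(0,1/2)$, the LOO sketch can be built in $\tilde O(C\mu/\varepsilon^2)$ rounds so that, with probability at least $1-\beta$,
$$\|A(\tilde\Delta-\Delta)\|\le\varepsilon\|A\Delta\|,\qquad \|A(\tilde\delta_i-\delta_i)\|\le\varepsilon\|A\delta_i\|\quad\text{for all }i.\tag{4}$$
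Each product with $\tilde\Delta$ or $\tilde\Delta^\top$ then takes $\tilde O(C/\varepsilon^2)$ rounds. In every sweep, each $x_i$ has $\tilde O(C\mu/\varepsilon^2)$ nonzero entries.

**Attributing a Target.** Every linear target has the form $w^\top A\theta$, and its vector of exact LOO scores is $s=(A\Delta)^\top w$. One product with $\tilde\Delta^\top$ returns all $n$ scores with total error
$$\|\tilde s-s\|\le\varepsilon\|A\Delta\|\,\|w\|.\tag{5}$$
This holds for all $w$ simultaneously, including targets chosen after seeing the sketch. A function of a few linear targets, such as a relative risk, can be evaluated by substituting their estimated changes.

### 3.4 A Matching Lower Bound

A *query* is a product of a vector with $A$, $A^\top$ or $H^{-1}$. The algorithm knows $F$ and $\hat\theta$, may be randomized and adaptive, and has unlimited computation between queries. A gradient or Hessian-vector product at any $(\theta,b)$ costs $O(1)$ queries. The model therefore includes gradient-based retraining on arbitrary subsets.

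**Theorem 3.2 (The Cost of Overlap).** There is an absolute constant $c>0$ with the following property. Let $\mu\ge8$, $\varepsilon\le1/32$ and $\min\{n,\mu/\varepsilon^2\}\ge1/c$. Suppose an algorithm achieves (5) for one given $w$, with probability at least $2/3$, on every convex quadratic loss satisfying Assumption 3.1 with $\kappa=3$, $R=2$ and overlap $\mu$. Then it makes at least
$$c\,\min\{n,\mu/\varepsilon^2\}$$
queries in the worst case.

Running (2) separately for each object, without sketching, achieves (4) with $\tilde O(Cn)$ queries. Hence, for fixed $\kappa\ge3$ and $R\ge2$, the query complexity of LOO attribution is
$$\tilde\Theta\big(\min\{n,\mu/\varepsilon^2\}\big).$$
The proof also shows that $\|A\Delta\|\|w\|$ in (5) cannot be replaced by $\|s\|$. Error $\|s\|/12$ requires $\Omega(n)$ queries already at $\mu=8$.

### 3.5 Extension to Non-Convex Training

Without convexity, we define the LOO effect through the training algorithm. Consider a program
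$$u^{t+1}=B_tG_t(u^t,b),\qquad t=0,\dots,T-1,$$
with fixed initialization and matrices $B_t$. Let $\hat u$ be the stacked trajectory at $b=\mathbf 1$, and let $\hat u+u_i$ be the one at $b=\mathbf 1_{-i}$. Stack the maps as $G(u,b)=(G_0(u^0,b),\dots,G_{T-1}(u^{T-1},b),0)$.

Call the program *stable* if the following holds for every $b$ with at most one zero. Replacing each $G_t$ by $G_t+e^t$, where the stacked error has $\|e\|\le1/\kappa$, moves the trajectory by at most $\kappa\|e\|$. In this setting, the solve in a round is replaced by a forward-mode or reverse-mode differentiation pass through the original run.

**Theorem 3.3 (All LOO Trajectories).** Suppose the program is stable, $G$ is regular at $\hat u$ with overlap $\mu$, and $\max_i\|u_i\|\le R/2$. In $\tilde O(CT\mu/\varepsilon^2)$ rounds one can build a matrix $[\tilde u_i]$ such that, with probability at least $1-\beta$,
$$\|[\tilde u_i]-[u_i]\|\le\varepsilon\|[u_i]\|,\qquad \|\tilde u_i-u_i\|\le\varepsilon\|u_i\|\quad\text{for all }i.$$
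Each product with this matrix or its transpose takes $\tilde O(C/\varepsilon^2)$ rounds.

Gradient descent on $F_t(X\theta,b)+\|\theta\|^2/2$ has this form, with state $(\theta,X\theta)$. The dependence on $t$ allows minibatches. Suppose $\|X\|=O(1)$, the step sizes are $\tau_t\le1$, and the Hessians near the trajectories have eigenvalues in $[-\rho,2/\tau_t]$. Each step is then $(1+\rho\tau_t)$-Lipschitz, so stability holds with $\kappa=O(Te^{\rho\sum_t\tau_t})$, independently of $n$ and $d$.

## 4 Special Cases

We consider losses $F_0=\sum_ec_ef_e$ with $c_e\ge0$, built from two kinds of terms. Fix $M\ge1$.

A *short term* depends on at most $M$ outputs and at most $M$ bits of $b$.

For a *softmax term*, outputs are grouped into disjoint blocks $u_a$ of size at most $M$, and block $a$ belongs to an object $o(a)$. The term has a set $\mathcal C_e$ of candidate blocks with distinct owners, and an anchor $a_e\in\mathcal C_e$:
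$$f_e=b_{o(a_e)}\Big[\log\sum_{a\in\mathcal C_e}b_{o(a)}e^{\phi_e(u_{a_e},u_a)}-\phi_e(u_{a_e},u_{a_e})\Big].$$
It is zero when the owner of the anchor is absent.

The *load* of an output or object is a sum over the terms that involve it. A short term contributes $c_e$. A softmax term contributes $c_e$ to the anchor's outputs and owner, and $c_e/|\mathcal C_e|$ to the others.

**Proposition 4.1 (Bounded Load Gives Bounded Overlap).** Suppose all loads are at most $M$. On the ball of radius $R$ about $\hat u$, suppose $M$ also bounds $|\phi_e|$ and all partial derivatives of orders one to four of the $\phi_e$ and the short terms. Then $\nabla F_0$ is regular, with $\kappa$ and $\mu$ depending only on $M$. On that ball, $\|D_i\|$ and $\|\nabla^2F_0(\cdot,b)\|$, for $b$ with at most one zero, are also bounded in terms of $M$.

**Example 1: Cox's Partial Likelihood.** Each event gives a softmax term whose candidates form its risk set, with $\phi_e(u_{a_e},u_a)=u_a$. If these risk sets contain a constant fraction of the subjects, the loads are $O(1)$. This is the deterministic counterpart of the truncation condition of Deng et al. (2024).

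**Example 2: Contrastive Loss.** Take the blocks to be embeddings of bounded dimension. The full-batch InfoNCE loss consists of softmax terms and has load at most two. On a graph of bounded degree, the expected loss of the positive pairs in walks of bounded length consists of short terms with bounded load. Indeed, the probability of a walk from a given start depends only on the presence of its vertices and their neighbors, so the rerouting caused by a deletion is included. Sampled negative pairs are also short terms. These losses are non-convex, and Theorem 3.3 applies to their stable training runs with bounded embeddings, loads and LOO effects.

**Example 3: Listwise Learning-to-Rank.** A top-$k$ ListMLE list gives $k$ softmax terms, with one output for each query and item. The objects are the items. If $k=O(1)$ and each item appears in $O(1)$ of the top-$k$ lists, then there are $O(n)$ terms and the loads are $O(1)$.

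**Corollary 4.1 (Nearly Linear Time).** Let $\mathcal L=F_0(X\theta,b)+\|\theta\|^2/2$, with $F_0$ as in Example 1 or 3, and let $A$ stack $X$ and the identity. Suppose $\|X\|$ and $\|X\hat\theta\|_\infty$ are $O(1)$. Given $\hat\theta$, a sketch satisfying (4) with probability at least $1-\beta$ can be built, and applied to a vector, in time
$$\tilde O\big(\varepsilon^{-2}(\operatorname{nnz}(X)+N)+\varepsilon^{-4}n\big).$$
The same holds, without the bound on $\|X\hat\theta\|_\infty$, for logistic regression and for pairwise logistic ranking with $O(1)$ comparisons per item.

The normalization $\|X\|=O(1)$ is the usual one in the proportional regime, and it allows every row to have constant norm. Separate retraining makes at least $n$ passes over $X$.

## 5 Conclusion

For smooth, stable non-decomposable losses, all LOO effects can be approximated in spectral norm at a cost governed by the overlap. When the overlap is bounded, this takes $\tilde O(\varepsilon^{-2})$ of the Hessian solves used by an influence function, for arbitrary data in any dimension. When the overlap is of order $n$, separate retraining is essentially optimal in the worst case.

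**Limitation and Future Work.** The bounds are tight in $n$, $\mu$ and $\varepsilon$, but we have not optimized the polynomial dependence on $\kappa$ and $R$. For softmax terms, our bound on $\kappa$ grows exponentially with the range of the outputs. We do not show that wide, deep networks are regular with constants independent of their width, and we do not treat non-smooth losses. The method has not been evaluated experimentally.

## Appendix A: Omitted Derivations

We use two elementary facts. If $|Y|\le Z$ entrywise, then $\|Y\|\le\|Z\|$. By Schur's test, $\|Z\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

### A.1 Proof of Lemma 3.1

Write $J(x,y)_j=\sum_{k,l}J_{jkl}|x_k||y_l|$, so that $|Q(x,y)|\le J(x,y)$. We first prove that, for arbitrary vectors,
$$\|J(x,y)\|\le\kappa\|x\|_\infty\|y\|,\tag{6}$$
$$\|[J(x_i,y_i)]\|\le\kappa\,\|[x_i]\|\,\max_i\|y_i\|.\tag{7}$$
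Inequality (6) is Schur's test for the matrix $(\sum_kJ_{jkl})_{j,l}$. For (7), let $w$ be a unit vector. Cauchy–Schwarz gives
$$\langle w,J(x_i,y_i)\rangle^2\le\Big(\sum_{j,k,l}J_{jkl}w_j^2x_{ik}^2\Big)\Big(\sum_{j,k,l}J_{jkl}y_{il}^2\Big).$$
The second factor is at most $\kappa\|y_i\|^2$. Since $\sum_ix_{ik}^2\le\|[x_i]\|^2$ for every $k$, the first factors sum over $i$ to at most $\kappa\|[x_i]\|^2$. This proves (7).

Let $p(x)=g(x)-g(0)-g'(0)x$, so that $r_i=p+D_i$. We have $p'(v)h=\int_0^1g''(tv)[h,v]\,dt$. Integrating along the segment from $y$ to $x$ gives
$$|p(x)-p(y)|\le J(x-y,|x|+|y|),\qquad |D_i(x)-D_i(y)|\le\|x-y\|_\infty E_i.\tag{8}$$
The lemma follows from (6) and $\|E_i\|\le\kappa$. ∎

### A.2 Proof of Lemma 3.2

The matrix $\Pi$ stacks three sketches, each with failure probability at most $\beta/3$.

The sketch of Alon et al. (1999), with $O(\log(1/\beta))$ rows, gives a number $\nu$ with $\|v\|\le\nu\le2\|v\|$. CountSketch (Charikar et al., 2004), with $O(\gamma^{-2}\log(N/\beta))$ rows, gives estimates with $|\hat v_j-v_j|\le\gamma\|v\|/3$ for all $j$. Each estimate takes $O(\log(N/\beta))$ time.

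The third sketch lists the large coordinates by bit testing, as in Cormode and Muthukrishnan (2005). Let $\ell=\lceil\log_2(N+1)\rceil$. Give each index an independent random sign and an independent bucket among $\lceil32\ell/\gamma^2\rceil$ buckets. For each bucket and bit position, store the two signed sums of the $v_j$ in that bucket whose index has that bit equal to zero and to one.

Suppose $|v_j|>\gamma\|v\|$. In any counter of its bucket, the contribution of the other indices has second moment at most $\gamma^2\|v\|^2/(32\ell)$. With probability at least $3/4$, all $2\ell$ such contributions have magnitude below $\gamma\|v\|/2$. In each pair, the counter of larger magnitude then reveals a bit of $j$. Read one index from every bucket, and repeat $O(\log(N/\beta))$ times. This produces a list of size $\tilde O(\gamma^{-2})$ that contains every such $j$.

Let $x_j=0$ off the list. On the list, obtain $x_j$ by soft-thresholding $\hat v_j$ at level $\gamma\nu/3$. This level is at least the estimation error, so $|x|\le|v|$. The error of every coordinate is at most $\gamma\|v\|$, which proves part 1.

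For part 2, put $\sigma=2\gamma+\gamma'$. Then $\|x-u\|_\infty\le\sigma\|u\|$ and $\|u\|\le2\nu\le6\|u\|$. Soft-thresholding $x$ at level $2\sigma\nu$ gives a $7\sigma$-outline of $u$. ∎

### A.3 Proof of Lemma 3.3

Write $U=[u_i]$ and $Y=[y_i]$. We may assume $\eta\sqrt\mu\le1$. Note that $\|u_i\|\le\min\{R,\|U\|\}$.

**Bounds on $Y$.** Lemma 3.1 gives
$$\|y_i-u_i\|\le\kappa\Lambda\eta\|u_i\|.\tag{9}$$
By (8), $|D_i(u_i)-D_i(x_i)|\le\eta\|u_i\|E_i$, and hence
$$\|[D_i(u_i)-D_i(x_i)]\|\le\eta\sqrt\mu\,\|U\|.\tag{10}$$
Since $|x_i|\le|u_i|$, (8) also gives $|p(u_i)-p(x_i)|\le4J(u_i,u_i)$. By (7), the matrix with these columns has norm at most $4\kappa R\|U\|$. As $U-Y=K[r_i(u_i)-r_i(x_i)]$, we conclude that
$$\|Y\|\le C\|U\|.\tag{11}$$

**Error Decomposition.** Let $q(x)=p(x)-Q(x,x)$. By (3),
$$r_i(u_i)-z_i=\underbrace{D_i(u_i)-D_i(x_i)}_{I_1}+\underbrace{q(u_i)-q(x_i)}_{I_2}+\underbrace{Q(u_i+y_i,u_i-y_i)}_{I_3}+\underbrace{Q(y_i,y_i)-\frac1m\sum_k\langle\omega_k,y_i\rangle Q(\omega_k,y_i)}_{I_4}.$$
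We bound each term both as a column and as a matrix.

For $I_1$, the column norm is at most $\kappa\eta\|u_i\|$, and the matrix bound is (10).

For $I_2$, Taylor's formula gives
$$q'(v)h=\int_0^1(1-t)\,g'''(tv)[v,v,h]\,dt.$$
Every $v$ between $x_i$ and $u_i$ satisfies $|v|\le|u_i|$. Definition 3.1 therefore yields
$$|q(u_i)-q(x_i)|\le\|u_i-x_i\|_\infty J(u_i,u_i)\le\eta R\,J(u_i,u_i).$$
By (6) and (7), the column norm is at most $\eta\kappa R^2\|u_i\|$ and the matrix norm is at most $\eta\kappa R^2\|U\|$.

For $I_3$, (6) and (9) bound the column norm by $C\eta\|u_i\|$. By (7), (9) and (11), the matrix norm is at most
$$\kappa\|U+Y\|\max_i\|u_i-y_i\|\le C\eta\|U\|.$$

For $I_4$, let $\omega$ be a uniform sign vector and define
$$S(\omega)=Q(\omega,\cdot)\,Y\operatorname{diag}(Y^\top\omega).\tag{12}$$
Its $i$-th column is $\langle\omega,y_i\rangle Q(\omega,y_i)$, which has mean $Q(y_i,y_i)$. Let $\xi$ be the maximum of $|\langle\omega,y_i\rangle|/\|y_i\|$ over the nonzero $y_i$. By (6), $\|Q(\omega,\cdot)\|\le\kappa$. Together with (9) and (11), this gives
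$$\|S\|\le C\xi\|U\|,\qquad \|Se_i\|\le C\xi\|u_i\|.$$

Always $\xi\le\sqrt N$. With $\ell^2=2\log(8nmN/\beta)$, Hoeffding's inequality gives $\Pr(\xi>\ell)\le\beta/(4mN)$. Replace $S$ by zero when $\xi>\ell$. With probability at least $1-\beta/4$, this changes none of the $m$ samples. It changes the mean by at most $C\|U\|/m$, and the mean of column $i$ by at most $C\|u_i\|/m$.

We now use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3, applied to the symmetric dilation). The average of $m$ independent centered $d_1\times d_2$ matrices of norm at most $a$ has norm above $t$ with probability at most $(d_1+d_2)e^{-mt^2/(8a^2)}$. Apply it to the centered truncated samples, and to each of their columns. With probability at least $1-\beta$, the relative error from $I_4$ is at most
$$C\ell\sqrt{\log((N+n)/\beta)/m},$$
both as a matrix and in every column.

Finally, multiply by $K$ and use $u_i=Kr_i(u_i)$. The total relative error is at most $C\eta\sqrt\mu+\tilde O(C/\sqrt m)$. The stated choices of $\eta$ and $m$ make it at most $\varepsilon$. ∎

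### A.4 Proof of Theorem 3.1

Assumption 3.1 gives $\|AH^{-1/2}\|^2=\|K\|\le\kappa$ and $\|u_i\|\le R$. Take $\eta$ from Lemma 3.3, with failure probability $\beta/2$. Choose $\gamma=\eta/C$ small enough for the inequalities below, and let $T=\lceil\kappa^4\log(1/\gamma)\rceil$.

**Accuracy.** In (2), $v^t$ is independent of $\Pi_t$. By a union bound, Lemma 3.2 holds for all objects and all $t\le T$ with probability at least $1-\beta/2$. Work on this event and fix $i$.

We have $v^t=A\zeta^t$, where $\zeta^0=0$ and
$$\zeta^{t+1}=\zeta^t-\tau H^{-1}\nabla\mathcal L(\hat\theta+\zeta^t,\mathbf 1_{-i})-\tau H^{-1}A^\top\big(r_i(x^t)-r_i(v^t)\big).$$
Put $a_t=\|\zeta^t-\delta_i\|_H$, and suppose $a_t\le a_0=\|\delta_i\|_H$. Then $\|\zeta^t\|_H\le2a_0$, so $v^t$ and its outline $x^t$ have norm at most $R$. The gradient above equals $\bar H(\zeta^t-\delta_i)$ for an averaged Hessian with $\kappa^{-2}H\preceq\bar H\preceq\kappa^2H$. Thus $I-\tau H^{-1}\bar H$ contracts the $H$-norm by the factor $1-\kappa^{-4}$. By Lemma 3.1 and $\|v^t\|\le2\sqrt\kappa\,a_0$,
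$$a_{t+1}\le(1-\kappa^{-4})a_t+2\kappa^{-1}\Lambda\gamma a_0.\tag{13}$$

If $2\kappa^3\Lambda\gamma\le1$, this preserves $a_t\le a_0$. Iterating gives $a_T\le(1+2\kappa^3\Lambda)\gamma a_0$, and so
$$\|v^T-u_i\|\le\kappa(1+2\kappa^3\Lambda)\gamma\|u_i\|.$$
Part 2 of Lemma 3.2 now gives an $\eta$-outline of $u_i$. Since $A\tilde\Delta=K[z_i]$, Lemma 3.3 and (1) prove (4).

**Cost.** Each row of $\Pi_tK$ takes one solve. The identity
$$\Pi_tv^t=\tau\sum_{t'<t}(1-\tau)^{t-1-t'}(\Pi_tK)\,r_i(x^{t'})$$
shows that $t$ sweeps per row give the sketches of all objects. Including decoding, the total is $\tilde O(T^2\gamma^{-2})=\tilde O(C\mu/\varepsilon^2)$ rounds. By (3) and (12),
$$[z_i]=[r_i(x_i)]-[Q(x_i,x_i)]+\frac1m\sum_kS(\omega_k).$$
A product with $Y=K[r_i(x_i)]$ or its transpose takes one round. Hence a product with $\tilde\Delta$ or its transpose takes $O(m)$ rounds. ∎

**Inexact Solves.** The theorem remains true if $H^{-1}$ is replaced by a fixed symmetric matrix $P$ with $\|A(P-H^{-1})y\|\le\gamma\|AH^{-1}y\|$ for all $y$. Indeed,
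$$\|Kr_i(x^t)\|\le\|u_i\|+\kappa\Lambda\|x^t-u_i\|\le Ca_0,$$
so (13) gains a term $C\gamma a_0$. The matrix $Y$ and the final matrix each change by relative error $\gamma$, in spectral norm and in every column. Thus (9) and (11) hold with larger $C$, and the error decomposition uses no other property of $Y$.

### A.5 Proof of Theorem 3.2

**The Instance.** Set
$$h=\min\{\lfloor\mu/4\rfloor-1,\,n\},\qquad k=\min\{\lfloor(32\varepsilon)^{-2}\rfloor,\,\lfloor n/h\rfloor\},\qquad n'=kh.$$
Then $n'=\Omega(\min\{n,\mu/\varepsilon^2\})$. Only the first $n'$ objects affect the loss, and we ignore the rest. Divide them into $k$ groups of size $h$, and let $\pi(i)$ be the group of $i$.

Let $V$ be a Haar orthogonal $n'\times n'$ matrix. Take $\theta=(x,y,z)\in\mathbb R^{n'}\times\mathbb R^{n'}\times\mathbb R^k$ and $A\theta=(x-Vy,x,y,z)$, and define
$$\mathcal L(\theta,b)=\tfrac12\|A\theta\|^2+\sum_i(1-b_i)\Big[\tfrac12(x_i-z_{\pi(i)})^2-y_i\Big].$$
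Neither $F$ nor $\hat\theta=0$ depends on $V$. We have
$$H=A^\top A=\begin{pmatrix}2I&-V&0\\-V^\top&2I&0\\0&0&I\end{pmatrix}\succeq I,\qquad H^{-1}=\frac13\begin{pmatrix}2I&V&0\\V^\top&2I&0\\0&0&3I\end{pmatrix}.$$
Each query can therefore be answered with at most two products with $V$ or $V^\top$.

Put $c_i=(e_i,0,-e_{\pi(i)})$ and $f_i=(0,e_i,0)$. The LOO equation is $(H+c_ic_i^\top)\delta_i=f_i$. Since $c_i^\top H^{-1}c_i=5/3$ and $c_i^\top H^{-1}f_i=V_{ii}/3$, its solution is
$$\delta_i=H^{-1}(f_i-V_{ii}c_i/8).$$

We check Assumption 3.1. The LOO Hessians lie between $H$ and $3H$. Also $\|\delta_i\|_H^2\le f_i^\top\delta_i\le\|\delta_i\|_H$, so $R=2$ is valid. We may take $J=0$, and $E_i$ equal to $2$ at the outputs $x_i$ and $z_{\pi(i)}$ and zero elsewhere. Then $\|E_i\|\le3$ and $\|E\|^2=4(h+1)\le\mu$.

Let $w$ be the unit vector equal to $k^{-1/2}$ on the $z$ outputs and zero elsewhere. Writing $\operatorname{dg}V$ for the vector of diagonal entries,
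$$s=\frac{\operatorname{dg}V}{8\sqrt k},\qquad \|A\Delta\|\le1+\frac{\sqrt2}{8}\|\operatorname{dg}V\|.$$
Since $\mathbb E\|\operatorname{dg}V\|^2=1$, with probability at least $31/32$ we have $\|\operatorname{dg}V\|\le\sqrt{32}$ and $\|A\Delta\|\le2$.

**The Diagonal Remains Unknown.** Fix the coins of an algorithm that makes at most $n'/8$ queries, and reveal to it the corresponding products with $V$ and $V^\top$. Each product gives the image under $V$ of one vector. By invariance of Haar measure and induction over the products, the conditional law of $V$ is
$$V_0+W_1V'W_2^\top.$$
Here $V_0,W_1,W_2$ are determined by the transcript, $W_1$ and $W_2$ have $r\ge3n'/4$ orthonormal columns, and $V'$ is Haar orthogonal of order $r$. Condition also on $\det V'$.

Let $p_i=\|W_1^\top e_i\|^2$ and $p_i'=\|W_2^\top e_i\|^2$. For $r\ge2$, the matrix $V'$ sends a fixed unit vector to a uniform one, so $\operatorname{Var}(V_{ii})=p_ip_i'/r$. The answer $\tilde s$ is fixed under the conditioning. Hence $\varphi=\|\operatorname{dg}V-8\sqrt k\,\tilde s\|$ satisfies
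$$\mathbb E\varphi^2\ge\frac1r\sum_ip_ip_i'\ge\frac1r\sum_i(p_i+p_i'-1)=\frac{2r-n'}r\ge\frac23.$$

As a function of $V'$, $\varphi$ is $1$-Lipschitz in the Frobenius norm. On either component of the orthogonal group, such a function satisfies
$$\Pr(|\varphi-\mathbb E\varphi|>t)\le2e^{-(r-2)t^2/24}$$
(Meckes, 2019, Theorem 5.17). Thus $\operatorname{Var}\varphi=O(1/r)$. Once $n'$ exceeds an absolute constant, $\varphi>1/2$ with probability at least $0.99$.

Altogether, with probability above $0.95$,
$$\|\tilde s-s\|>\frac1{16\sqrt k}\ge2\varepsilon\ge\varepsilon\|A\Delta\|.$$
Averaging over the coins, the algorithm fails with probability above $0.95$ for some fixed $V$. This proves the theorem. With $h=1$ and $k=n$, the same argument gives $\|\tilde s-s\|>\|s\|/(2\sqrt{32})\ge\|s\|/12$, which proves the claim following it. ∎

### A.6 Proof of Theorem 3.3

Let $K$ be the derivative of the trajectory with respect to the injected errors, at $e=0$ and $b=\mathbf 1$. It is strictly block lower triangular, and stability gives $\|K\|\le\kappa$. Products with $K$ and $K^\top$ are forward-mode and reverse-mode passes. Define $r_i$ and $Q$ from the stacked map $G$. Subtracting the two runs gives
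$$u_i^{t+1}=B_t\big(G_t'(\hat u^t,\mathbf 1)u_i^t+r_i^t(u_i^t)\big),$$
which says that $u_i=Kr_i(u_i)$.

Fix $i$. Define $v=Kr_i(x)$ and $x^t=\mathrm{Dec}(\Pi_tv^t)$ in order of $t$. This is possible because $v^t$ depends only on $x^0,\dots,x^{t-1}$. In particular, $v^t$ is independent of $\Pi_t$, so a union bound makes all decodings succeed. The sequence $\hat u+v$ is the run at $\mathbf 1_{-i}$ with injected errors $e^t=r_i^t(x^t)-r_i^t(v^t)$.

Take $\gamma\le1/(2\kappa\Lambda R)$, and write $v^{\le t}$ for $v$ with the blocks after time $t$ set to zero. Suppose $\|v^{\le t}\|\le2\|u_i\|$, which holds at $t=0$. Lemma 3.1 gives
$$\|e^{\le t}\|\le2\Lambda\gamma\|u_i\|\le1/\kappa.$$
Stability, applied to the errors $e^{\le t}$, then gives
$$\|v^{\le t+1}-u_i^{\le t+1}\|\le2\kappa\Lambda\gamma\|u_i\|\le\|u_i\|.$$
This continues the induction, and at the end $\|v-u_i\|\le2\kappa\Lambda\gamma\|u_i\|$.

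With $\gamma=\eta/C$, one more independent sketch of $v$ gives an $\eta$-outline of $u_i$. Lemma 3.3 proves the error bounds for $\tilde u_i=Kz_i$. Each row of each of the $O(T)$ sketches takes one reverse-mode pass and one sweep. Products with the result are computed as in Appendix A.4. ∎

### A.7 Proof of Proposition 4.1

Constants here depend only on $M$. For one term $f_e$, consider the arrays whose entries are the suprema over the ball of the absolute values of:

- its partial derivatives of a given order from one to four, indexed by outputs;
- the changes in its first or second derivatives when one object is deleted, indexed by outputs and that object.

We claim that fixing one index and summing over the others gives $O(1)$. If the fixed index is a non-anchor output or object of a softmax term, we claim that the sum is $O(1/|\mathcal C_e|)$.

For a short term, there are $O(1)$ nonzero entries, each of size $O(1)$.

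For a softmax term, let $s=|\mathcal C_e|$. Up to an additive constant, the term is
$$\log\Big(\frac1s\sum_a\lambda_ae^{\phi_e(u_{a_e},u_a)}\Big)-\phi_e(u_{a_e},u_{a_e})$$
at $\lambda=\mathbf 1$. Allow one non-anchor weight $\lambda_a$ to range over $[0,1]$. The average inside the logarithm stays between two positive constants. A derivative of this average in $(u,\lambda)$ is $O(1)$ if it involves no non-anchor candidate, $O(1/s)$ if it involves one, and zero if it involves more. By the chain rule, a derivative of the term that involves $j$ distinct non-anchor candidates is $O(s^{-j})$.

Deleting a non-anchor object integrates a derivative in its weight over $[0,1]$. Deleting the owner of the anchor removes the term. So the bound $O(s^{-j})$ holds for all the arrays. There are $O(s^j)$ index tuples involving $j$ non-anchor candidates, and $O(s^{j-1})$ when one of these is fixed. The claim follows.

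Multiply by $c_e$ and sum over terms. Every sum with one fixed index is then bounded by a constant times the load of that index. This gives the bounds on $J$ and $\|D_i\|$, and bounds the absolute row and column sums of $E$ and of the Hessians. Schur's test completes the proof. ∎

### A.8 Proof of Corollary 4.1

**The Assumptions.** Each loss is $1$-strongly convex in $\theta$, and $I\preceq A^\top A\preceq O(1)I$. The estimates of Appendix A.7 at the single point $\hat u$ give $\|H\|=O(1)$ and $\|D_i(0)\|=O(1)$. Strong convexity gives $\|\delta_i\|\le\|A^\top D_i(0)\|=O(1)$. Thus part 2 of Assumption 3.1 holds with $R=O(1)$. Proposition 4.1 on that ball gives parts 1 and 3 with $\kappa,\mu=O(1)$. The logistic losses consist of short terms with globally bounded derivatives, so they need no bound on $\hat u$.

**Solves.** In every case $F_0$ can be evaluated in $O(N)$ operations, using cumulative sums after sorting for the Cox loss. By automatic differentiation (Baur and Strassen, 1983), products with $H$ and $Q(\omega,\cdot)$ cost $O(\operatorname{nnz}(X)+N)$. Since $H$ has bounded condition number, a Neumann series with $O(\log(1/\gamma))$ terms is an inexact solver as in Appendix A.4.

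**Sweeps.** Suppose each $x_i$ has at most $s\ge1$ nonzero entries. We show that all $n$ numbers $w^\top G(\hat u+x_i,\mathbf 1_{-i})$ can be computed in $\tilde O(N+ns)$ operations, and likewise with $\mathbf 1$ in place of $\mathbf 1_{-i}$. Subtracting the constant and linear terms then gives $[r_i(x_i)]^\top w$. Replacing $x_i$ by $tx_i$ at $b=\mathbf 1$ and differentiating twice at $t=0$ gives $2[Q(x_i,x_i)]^\top w$. Reverse-mode differentiation in $w$ gives the transposed products at the same cost.

For the logistic losses, each object and each changed output affects $O(1)$ terms.

For the Cox and ListMLE losses, a present term contributes $W_e/S_e-w_{a_e}$, where
$$S_e=\sum_{a\in\mathcal C_e}b_{o(a)}e^{u_a},\qquad W_e=\sum_{a\in\mathcal C_e}b_{o(a)}e^{u_a}w_a.$$
Store these sums at $(\hat u,\mathbf 1)$. In ListMLE each output occurs in $O(1)$ terms. The updates for all deletions therefore cost $O(N)$, and those for all $x_i$ cost $O(ns)$.

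In the Cox loss the risk sets are nested. For a given $i$, the changes in $S_e$ and $W_e$ are thus constant on each of $O(s)$ intervals of events, after we omit the event of subject $i$. Split these into $O(s\log n)$ dyadic intervals. On a dyadic interval $I$, it suffices to evaluate the two rational functions
$$\sum_{e\in I}\frac{W_e}{S_e+\alpha},\qquad \sum_{e\in I}\frac1{S_e+\alpha}$$
at the required shifts $\alpha$. The denominators are positive, since each remaining risk set contains its own event. Fast polynomial arithmetic builds these functions and evaluates them at $j$ points in $\tilde O(|I|+j)$ operations (von zur Gathen and Gerhard, 2013, Chapter 10). Processing all objects together gives a total of $\tilde O(ns)$.

Theorem 3.1 uses $\tilde O(\varepsilon^{-2})$ rounds with $s=\tilde O(\varepsilon^{-2})$, which gives the stated running time. ∎
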